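\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}[theorem]{Algorithm}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reset}{\mathcal{R}}

\title{Incremental cutting-plane method and its worst case under reshuffling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the regularized incremental cutting-plane method with constant step size $t$ on a sum of $m$ convex $C$-Lipschitz functions, where a pass through the components takes $\nu$ iterations.
The known guarantee for schedules built from permutations has an error term of order $\nu tm^2C^2$.
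We show that this order cannot be improved independently of the dimension, even if every pass uses a new random permutation and no cut is deleted.
For $\nu$ a large power of two, we construct a high-dimensional polyhedral problem on which, with high probability, all iterates have an error of this order for a number of passes exponential in $m$.
In contrast, when the components are sampled independently and all cuts are kept, we prove that the expected long-run average error is at most $2tm^2C^2$.
Thus reshuffling loses a factor of order $\nu$ against independent sampling, and its worst-case guarantee is of the same order as that of a fixed cyclic schedule.
\end{abstract}

\section{Introduction}

This paper is concerned with the order in which an incremental method should evaluate the terms of a large sum of nonsmooth convex functions.

Sugishita, Grothey and McKinnon \cite{SGM} analyse a regularized incremental version of the cutting-plane method \cite{Kelley}.
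It keeps a piecewise affine model of each of $m$ components, adds cuts to $p$ of the models in each iteration, and takes a proximal step of size $t$ on their sum.
Related incremental bundle methods appear in \cite{ES,AF}.
Suppose that the components are $C$-Lipschitz, that cuts are kept for $W$ iterations, and that each component is evaluated within any $W$ iterations.
Then \cite[Proposition 2.7]{SGM} gives
\[
\liminf_{k\to\infty} f(x_k)-f^*\le (2W+\tfrac12)\,tm^2C^2 .
\]
The experiments in \cite{SGM} keep all cuts and follow one permutation of the components in each epoch of $\nu=m/p$ iterations.
For such schedules a short argument replaces the factor $2W+\frac12$ by $4\nu$ (Proposition \ref{prop:perm}).
We ask whether the remaining factor $\nu$ can be reduced by drawing the permutations at random.

Experience with the incremental subgradient method suggests that it can.
There, independent sampling improves the constant-step error by a factor $m$ \cite{NB}, and random reshuffling retains a polynomial part of this gain.
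After $K$ epochs the relative error is $O(m^{-1/4}K^{-1/2})$, against the bound $O(K^{-1/2})$ for arbitrary orders \cite{KLMS}; see \cite{LZ} for the last iterate.
The lower bound $\Omega(m^{-1/4}K^{-3/4})$ of \cite{KLMS} also decays with $m$.
Methods that store gradients are known from experiments to be sensitive to the order \cite{SLB,DCD}, but we know of no lower bound for a reshuffled cutting-plane method.

Our main result is that reshuffling gives the cutting-plane method no such gain.
When $\nu$ is a large power of two, there is for each $K$ an instance on which every iterate of the first $K$ epochs has error $\Omega(\nu tm^2C^2)$, with probability at least $1-K2^{-\Omega(m)}$ (Theorem \ref{thm:main}).
The same instance serves every memory size $W\ge\nu$, including $W=\infty$, and every cyclic schedule.
We also show that independent sampling with $W=\infty$ removes the factor $\nu$ (Proposition \ref{prop:iid}).
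For a relative accuracy $\varepsilon$ between $2^{-\Omega(m)}$ and a small multiple of $1/\nu$, reshuffling then needs $\Omega(\nu/\varepsilon^2)$ iterations for every constant step size, while independent sampling needs $O(1/\varepsilon^2)$.

These lower bounds concern the iterates, as in \cite{SGM}, and not their averages.
The instance has a very large dimension, which grows with $K$, and its subgradient oracle breaks ties unfavourably.
The constants are far from optimized.
The results therefore limit dimension-free guarantees, and they do not contradict the experiments in \cite{SGM}.

The idea of writing the sampled set into the iterate, using exponentially many coordinates and a suitable oracle, comes from \cite{KLMS}, which builds on \cite{SSSS}.
The new difficulty is to amplify this record until it changes function values by a constant fraction, while all earlier cuts remain in the model.
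The amplification is akin to the nonuniqueness of motion in a nonsmooth convex potential \cite{Schatzman}.
Our upper bound adapts the energy argument used for momentum methods, as in \cite{MJ}.

Section \ref{sec:method} describes the method and proves the upper bounds.
Section \ref{sec:lower} constructs the instance and proves the lower bounds, and Section \ref{sec:conclusion} concludes.

\section{Cutting-plane methods}\label{sec:method}

We minimize $f=\sum_{i=1}^m f_i$ over a set $X\subset\mathbb{R}^n$.
An \emph{instance} consists of $X$, the functions $f_i$, the oracles $g_i$ and a starting point $x_0\in X$, subject to the following conditions.

\begin{assumption}\label{ass}
\
\begin{enumerate}
\item $X$ is closed and convex. Each $f_i:\mathbb{R}^n\to\mathbb{R}$ is convex, and its subgradients on $X$ have norm at most $C$.
\item The subgradient $g_i(x)\in\partial f_i(x)$ depends only on $i$ and $x$.
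\item The minimum $f^*$ is attained at a point $x^*$ with $\|x_0-x^*\|\le R$.
\end{enumerate}
\end{assumption}

\subsection{Algorithm}

The method of \cite{SGM} with a constant step size is as follows.

\begin{algo}\label{algo}
Given $t>0$, $W\in\mathbb{N}\cup\{\infty\}$ and a schedule $\{I_k\}$, do the following for $k=0,1,\ldots$.
\begin{enumerate}
\item For each $i\in I_k$, generate the cut $x\mapsto f_i(x_k)+g_i(x_k)^T(x-x_k)$.
\item Let $\hat f_{k,i}$ be the maximum of the cuts of $f_i$ from the last $W$ iterations, or $0$ if there are none. With $\hat f_k=\sum_i\hat f_{k,i}$, set
\[
x_{k+1}=\arg\min_{x\in X}\ \hat f_k(x)+\frac1{2t}\|x-x_k\|^2 .
\]
\end{enumerate}
\end{algo}

Let $p$ divide $m$ and put $\nu=m/p$.
Epoch $e\ge0$ consists of the iterations $e\nu\le k<(e+1)\nu$.
A \emph{permutation schedule} evaluates, in each epoch, a permutation of the components in consecutive groups of $p$.
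It is \emph{cyclic} if all the permutations are equal, and \emph{reshuffled} if they are independent and uniformly distributed.
In the \emph{independent schedule}, $I_0=\{1,\ldots,m\}$ and $I_1,I_2,\ldots$ are independent uniformly distributed sets of size $p$.

\subsection{Convergence analysis}

Assumption \ref{ass} is in force throughout.
Write $s_k=(x_k-x_{k+1})/t$ and $V_k=\hat f_k(x_{k+1})$.
The optimality condition of the step is $s_k\in\partial\hat f_k(x_{k+1})+N_X(x_{k+1})$, where $N_X$ is the normal cone.
If every component has a stored cut, then $\hat f_k(x^*)\le f^*$ and
\begin{equation}\label{eq:prox}
V_k-f^*\le s_k^T(x_{k+1}-x^*)\le\frac{\|x_k-x^*\|^2-\|x_{k+1}-x^*\|^2}{2t}.
\end{equation}
We also use the bound $\|x_{k+1}-x_k\|\le tmC$ from \cite[Lemma 2.5]{SGM}.

The first proposition is a small refinement of the analysis in \cite{SGM}.

\begin{proposition}\label{prop:perm}
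For any permutation schedule, $2\nu\le W\le\infty$ and $N\ge1$,
\[
\min_{\nu\le k<\nu+N}f(x_k)-f^*\le\frac{(R+\nu tmC)^2}{2tN}+4\nu tm^2C^2 .
\]
\end{proposition}

\begin{proof}
For $k\ge\nu-1$, each component has a stored cut generated within distance $2\nu tmC$ of $x_{k+1}$.
Both the cut and the component are $C$-Lipschitz on $X$, so $f(x_{k+1})-V_k\le4\nu tm^2C^2$.
Sum \eqref{eq:prox} over the $N$ iterations starting from $\nu-1$, and use $\|x_{\nu-1}-x^*\|\le R+\nu tmC$.
\end{proof}

Under independent sampling, a recent cut is as likely to be superseded as an old one.
This damps the motion of the iterates and gives a better bound.

\begin{proposition}\label{prop:iid}
For the independent schedule with $\nu\ge2$, $W=\infty$ and $N\ge1$,
\[
\frac1N\sum_{k=1}^N\E f(x_k)-f^*\le\frac{R^2}{2tN}+\Big(2+\frac{\nu^2}{2N}\Big)tm^2C^2 .
\]
\end{proposition}

\begin{proof}
For $k\ge1$ write $s_{k-1}=\sum_iq_i+\omega$ with $q_i\in\partial\hat f_{k-1,i}(x_k)$ and $\omega\in N_X(x_k)$, both chosen before $I_k$ is drawn.
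Define
\[
\tilde s_0=\sum_{i=1}^m g_i(x_0),\qquad \tilde s_k=s_{k-1}+\sum_{i\in I_k}\big(g_i(x_k)-q_i\big).
\]
A new cut is active at $x_k$, and the other models do not change.
Hence $\tilde s_k\in\partial\hat f_k(x_k)+N_X(x_k)$.
Monotonicity gives $(\tilde s_k-s_k)^Ts_k\ge0$, so $\|s_k\|\le\|\tilde s_k\|$ and
\begin{equation}\label{eq:V}
V_k\ge\hat f_k(x_k)-t\tilde s_k^Ts_k\ge\hat f_k(x_k)-t\|\tilde s_k\|^2 .
\end{equation}
Put $A_k=\E\|\tilde s_k\|^2$, $F_k=\E f(x_k)-f^*$ and $\bar V_k=\E V_k-f^*$.

By convexity and by $\omega^Ts_{k-1}\le0$, respectively,
\[
s_{k-1}^T\sum_ig_i(x_k)\le\frac{f(x_{k-1})-f(x_k)}t,\qquad s_{k-1}^T\sum_iq_i\ge\|s_{k-1}\|^2 .
\]
Each component lies in $I_k$ with probability $1/\nu$.
Expanding $\|\tilde s_k\|^2$ therefore yields
\[
A_k\le\Big(1-\frac2\nu\Big)A_{k-1}+\frac2{\nu t}(F_{k-1}-F_k)+4p^2C^2 .
\]
Since $A_0\le m^2C^2$, summation gives
\begin{equation}\label{eq:A}
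\nu t\sum_{k=1}^NA_k\le\Big(\frac{\nu^2}2-\nu+2N\Big)tm^2C^2+\nu(F_0-F_N).
\end{equation}

The conditional expectation of $\hat f_k(x_k)$ is $(1-1/\nu)V_{k-1}+f(x_k)/\nu$.
Thus \eqref{eq:V} implies $F_k\le\bar V_{k-1}+\nu(\bar V_k-\bar V_{k-1})+\nu tA_k$.
We sum this over $k=1,\ldots,N$ and apply \eqref{eq:prox}, \eqref{eq:A}, $\bar V_N\le F_N$ and $\bar V_0\ge F_0-tm^2C^2$.
The terms $\nu(F_0-F_N)$ cancel, and the claim follows.
\end{proof}

\section{Worst-case instance}\label{sec:lower}

In this section $\nu\ge2^{25}$ is a power of two, and we consider the first $K$ epochs.
Put $L=\nu/2^{19}\ge64$.
\emph{Block} $j$ consists of the iterations $jL\le k<(j+1)L$.
The first block of an epoch $e\ge1$ is its \emph{opening block}.
The first of the last 32 blocks of any epoch is its \emph{branching block}.

A permutation schedule is \emph{separated} if, for $1\le e<K$, at most $pL/64$ components are evaluated both in the last 32 blocks of epoch $e-1$ and in the first 32 blocks of epoch $e$.
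This is the only property of the schedule that we use.

\begin{lemma}\label{lem:sep}
Every cyclic schedule is separated.
A reshuffled schedule is separated with probability at least $1-K2^{-m/2^{25}}$.
\end{lemma}

\begin{proof}
In a cyclic schedule the two sets are disjoint.
Under reshuffling they are independent random sets of size $m/2^{14}$.
With $r=pL/64=m/2^{25}$, they share $r$ or more elements with probability at most $\binom{m/2^{14}}{r}2^{-14r}\le(\mathrm{e}/8)^r\le2^{-r}$.
A union bound completes the proof.
\end{proof}

\subsection{Problem formulation}

We first outline the idea.
In block $j$ the oracle returns the cut $z_j-z_{j-1}+z_{j-2}/8$, where all variables start at $1$.
As copies of this cut accumulate, they accelerate $z_j$ towards $0$ and brake $z_{j-1}$, which arrives at $0$ with zero speed.
The current cut always has value at least $1/2$, although there is a point near the start where all cuts are much smaller.

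At the beginning of an epoch, some recently evaluated components are evaluated again.
Their previous cuts become inactive, and $z_{j-1}$ loses speed.
We compensate by giving a cut with a weaker brake to those components that were evaluated early in the previous epoch.
This cut is too high at the end of the previous epoch, so it must not be visible in runs where the same component is evaluated late.
We therefore use separate variables for each possible set of late components.
By monotonicity of subgradients, different runs cannot part abruptly.
In the branching block they part through a sequence of short auxiliary chains, each with twice the weight of the one before.

\paragraph{Masses and profiles.}
We take $t=1/p$ and use a norm $\|x\|^2=\sum_a\mu_ax_a^2$, which is Euclidean after rescaling the coordinates.
We call $\mu_a>0$ the \emph{mass} of coordinate $a$.
A linear form $\sum_a\gamma_ax_a$ has squared Lipschitz constant $\sum_a\gamma_a^2/\mu_a$.

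For integers $k_0$ and $1\le S\le T$, define the \emph{profile}
\[
\Phi(k)=\begin{cases}
1-\dfrac{s(s+1)}{S(S+T)},&k=k_0+s,\quad 0\le s\le S,\\[2ex]
\dfrac{s(s-1)}{T(S+T)},&k=k_0+S+T-s,\quad0\le s\le T,
\end{cases}
\]
with $\Phi=1$ earlier and $\Phi=0$ later.
A variable of \emph{type} $(k_0,S,T,\beta)$ has this profile and mass $\mu=\beta S(S+T)/2$.
It is omitted if $\beta=0$.
Taking differences shows that
\begin{equation}\label{eq:profile}
\mu\big(\Phi(k)-\Phi(k+1)\big)=\begin{cases}
\beta(s+1),&k=k_0+s,\quad0\le s<S,\\
\beta\frac ST(T-s-1),&k=k_0+S+s,\quad0\le s<T.
\end{cases}
\end{equation}

\paragraph{Parameters.}
For $q=0,\ldots,Q$, where $Q=3\log_2L-7$, let
\[
L_q=2^{\lfloor q/3\rfloor},\qquad\beta_q=\frac{2^{q-1}}{L^3},\qquad r_q=3+(q\bmod3).
\]
Then $L_q\le L_Q=L/8$ and $r_{q+1}L_{q+1}=(r_q+1)L_q$.
Put $\sigma=\sum_q\beta_q$ and $\lambda=\sum_q\beta_qL_q/L$.
Summing geometric series gives
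\begin{equation}\label{eq:par}
\tfrac32\beta_Q\le\sigma<\frac1{128},\quad 2^{-11}\le\lambda\le\frac\sigma8,\quad
\sum_q\frac{\beta_q}{L_q}\le\frac1{8L},\quad\sum_q\frac{\beta_q}{L_q^2}\le\frac1{L^2}.
\end{equation}
For a block $j$ in an epoch with branching block $b$, let $\lambda_j=0$ if $j\le b$, and let $\lambda_j=\min\{1,(3/2)^{j-b-1}\lambda\}$ otherwise.
In particular, $\lambda_j=1$ in the last two blocks of the epoch.

\paragraph{Template variables.}
Each variable has a \emph{depth}, which will determine how it is copied.
Epoch $e$, with branching block $b$, contributes the following variables.
\begin{itemize}
\item For each of its blocks $j$, there is a variable $u_j$ of type $(jL,L,L,1-\lambda_j)$ and depth $e$, and a variable $u_j'$ of type $(jL,L,L,\lambda_j)$ and depth $e+1$.
As an exception, $u_b$ has $\beta=1-\sigma$.
\item For each $q$, there is a \emph{chain} of variables $v_{q,r}$, $0\le r<L/L_q$, of type $(bL+rL_q,L_q,L_q,\beta_q)$.
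As an exception, the last one, denoted by $\bar v_q$, has $T=L$.
The depth is $e$ if $r<r_q$ and $e+1$ otherwise.
We suppress the epoch in this notation and put $v_{q,-1}=0$.
\item For each component $i$, there is a variable $w_{e,i}$ of depth $0$ and mass $\eta/p$, where $\eta=1/(pL^2)$.
\end{itemize}

\paragraph{Template cuts.}
Put $z_j=0$ for $j<0$.
For a block $j$ that is not a branching block, and for $k$ in that block, let
\[
z_j=(1-\lambda_j)u_j+\lambda_ju_j',\qquad H_k=z_j-z_{j-1}+\tfrac18z_{j-2}.
\]
For $k=bL+s$ in a branching block $b$, let
\begin{gather*}
z_b=(1-\sigma)u_b+\sum_q\beta_q\frac{L_q}L\bar v_q,\qquad
Y_k=\sum_q\beta_q\big(v_{q,\lfloor s/L_q\rfloor}-v_{q,\lfloor s/L_q\rfloor-1}\big),\\
H_k=(1-\sigma)u_b+Y_k-z_{b-1}+\tfrac18z_{b-2}.
\end{gather*}
By telescoping, the average of $H_k$ over block $b$ is $z_b-z_{b-1}+z_{b-2}/8$, just as in the other blocks.

\paragraph{The instance.}
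A \emph{path} is a sequence $\pi=(U_0,\ldots,U_{K-1})$ of subsets of $\{1,\ldots,m\}$.
For a template variable of depth $d$, the instance has one coordinate of the same mass for every prefix $(U_0,\ldots,U_{d-1})$.
A template form $H$ gives a form $H^\pi$, which reads each variable from the copy that belongs to $\pi$.
Let
\[
X=\{x\in[0,1]^n:\ H_k^\pi(x)\ge0,\ \ z_h^\pi(x)\le2z_{h'}^\pi(x)\ \text{ for all }\pi,\ k\text{ and }h<h'\}.
\]
For $k$ in block $j$ of epoch $e$, define the \emph{piece}
\[
H_{k,i}^\pi=H_k^\pi+\eta w_{e,i}+\begin{cases}\frac14z_{j-1}^\pi,&\text{if $j$ is an opening block and }i\notin U_{e-1},\\0,&\text{otherwise.}\end{cases}
\]
In the first case we call the piece \emph{modified}.
Finally, let
\[
f_i=\max\Big\{\frac7{16},\ \max_{k,\pi}H_{k,i}^\pi\Big\},\qquad x_0=(1,\ldots,1).
\]
The oracle is specified in Lemma \ref{lem:oracle}.

\begin{lemma}\label{lem:const}
Each $f_i$ is $(3/L)$-Lipschitz, $f^*=7m/16$, and there is a minimizer within distance $L$ of $x_0$.
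\end{lemma}

\begin{proof}
The forms $z_j$ involve disjoint sets of variables.
The squared Lipschitz constants of $z_j$, $(1-\sigma)u_b$ and $\eta w_{e,i}$ are at most $1/L^2$, and that of $Y_k$ is at most $2/L^2$ by \eqref{eq:par}.
Hence that of any piece is at most $6/L^2$.

When all its variables equal $1$, a form $H_k$ outside blocks $0$ and $1$ has value in $[0,1/8+\sigma]$, and a modified piece has value $3/8+\eta$.
Obtain $x^*$ from $x_0$ by setting $(u_0,u_1,u_2)=(\frac14,\frac12,\frac34)$.
This affects only the forms of the first five blocks, whose values become $\frac14,\frac14,\frac9{32},\frac5{16},\frac3{32}$.
Thus $x^*\in X$, all pieces are at most $7/16$ at $x^*$, and $\|x_0-x^*\|^2=7L^2/8$.
\end{proof}

\subsection{Trajectory analysis}

Fix a separated schedule.
Let $U_e$ be the set of components evaluated in epoch $e$ from iteration $bL+3$ onwards, where $b$ is the branching block of that epoch.
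Let $\pi$ be the resulting path.
We now write down a trajectory and then verify that the method follows it.

For $k$ in block $j$ and $j-22\le h\le j$, let $pn_h$ be the number of components whose latest evaluation, up to and including iteration $k$, lies in block $h$.
If $h$ opens epoch $e$, let $pn_h'$ be the number of these components that lie outside $U_{e-1}$.
All other $n_h$ and $n_h'$ are zero.
Define
\[
\gamma_h(k)=n_h-n_{h+1}+\tfrac18n_{h+2}+\tfrac14n_{h+1}' .
\]
For $k=jL+s$ we have $n_j=s+1$.
Because the schedule is separated,
\begin{equation}\label{eq:count}
\tfrac{63}{64}L\le n_h\le L\quad\text{for }\max\{0,j-22\}\le h<j,
\end{equation}
with $n_h=L$ if such a block lies in the current epoch.
For the same reason, $n_h'\ge n_h-L/64$ for an opening block $h$.

Let $\varphi_h(k)$ be the profile of $u_h$ and $u_h'$, with $\varphi_h=0$ for $h<0$.
We make one change: during an opening block $j$, we replace the profiles of the two preceding blocks by the recursion
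\begin{equation}\label{eq:open}
\varphi_h(k+1)=\max\{0,\ \varphi_h(k)-\gamma_h(k)/L^2\},\qquad h=j-1,\ j-2 .
\end{equation}
The template point $\xi_k$ has $u_h=u_h'=\varphi_h(k)$, and its chain variables follow their profiles.
It has $w_{e,i}=0$ if component $i$ was evaluated in epoch $e$ before iteration $k$, and $w_{e,i}=1$ otherwise.
The point $\bar x_k$ agrees with $\xi_k$ on the copies that belong to $\pi$ and equals $1$ on all other copies.

The next lemma shows that the disturbance caused by a new permutation dies out within one block.

\begin{lemma}\label{lem:phi}
Both sequences in \eqref{eq:open} vanish at $k=(j+1)L$, where they rejoin their profiles.
For $k$ in any block $j$, we have $\varphi_h=1$ for $h>j$, $\varphi_h=0$ for $h<j-2$, and
\[
0\le\varphi_{j-2}\le\varphi_{j-1}\le\varphi_j-\tfrac12 .
\]
\end{lemma}

\begin{proof}
Write $k=jL+s$.
The case $j=0$ is immediate.
If $j\ge1$ is not an opening block, then $\varphi_{j-2}=0$ and
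\begin{equation}\label{eq:bump}
\varphi_j-\varphi_{j-1}=\frac12+\frac1{2L}+\frac{s(L-1-s)}{L^2}\ge\frac12+\frac{\min\{s+1,L-s\}}{2L}.
\end{equation}
In an opening block, the bounds on the counts give
\[
0<\tfrac{251}{256}L-\tfrac34(s+1)\le\gamma_{j-1}\le L,\qquad\gamma_{j-2}\ge\tfrac18(s+1)-\tfrac1{64}L .
\]
Put $\theta=s/L$ and allow $0\le s\le L$.
Since $1-\varphi_j=s(s+1)/(2L^2)\le65\theta/128$,
\[
\varphi_{j-1}\le\max\big\{0,\ \tfrac12-\tfrac{251}{256}\theta+\tfrac34(1-\varphi_j)\big\}\le\max\big\{0,\ \varphi_j-\tfrac12\big\}.
\]
Here $\varphi_j>1/2$ for $s<L$, and $\varphi_j<1/2$ for $s=L$.
The lower bounds on $\gamma_{j-2}$ increase with $s$, so \eqref{eq:open} gives $\varphi_{j-2}\le\max\{0,\theta/64-\theta^2/16\}$.
This vanishes for $\theta\ge1/4$.
For $\theta\le1/4$ it is at most $1/256$, while $\varphi_{j-1}\ge\frac{L-1}{2L}-\theta>1/256$.
\end{proof}

Let $\reset_e$ reset to $1$ all template variables of depth greater than $e$, so that $\reset_K$ is the identity.
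If the longest common prefix of $\pi'$ and $\pi$ has length $e$, then $H^{\pi'}(\bar x_k)=H(\reset_e\xi_k)$ for every template form $H$.
The following lemma therefore compares the cuts of all paths at once.
It is the main step of the construction.

\begin{lemma}\label{lem:values}
For $0\le k,k'<K\nu$ and $0\le e\le K$,
\[
H_k(\xi_k)\ge\tfrac12,\qquad 0\le H_{k'}(\reset_e\xi_k)\le H_k(\xi_k).
\]
Moreover, $\bar x_k\in X$.
\end{lemma}

\begin{proof}
Let $k=jL+s$ lie in block $j$.
All variables are evaluated at $\xi_k$ unless a reset is mentioned.
Put $a_h=\varphi_h-\varphi_{h-1}+\varphi_{h-2}/8$.
Lemma \ref{lem:phi} gives
\begin{equation}\label{eq:a}
a_j\ge\tfrac12,\qquad0\le a_h\le\tfrac12\quad(h\ne j).
\end{equation}

We need some facts about the chains of a branching block $b$.
The differences $v_{q,r}-v_{q,r-1}$ of a chain are nonnegative and sum to at most $1$, with or without a reset.
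If $j=b$, let $y_q$ be the difference that occurs in $Y_k$.
The profiles show that
\begin{equation}\label{eq:y}
y_q\ge\max\{\tfrac12,\ 1-s/L_q\},\qquad y_0=1,
\end{equation}
so $y_q$ is the largest difference in its chain.
If $j=b+1$, then $\bar v_q=2L\varphi_b/(L+L_q)$ and the other chain variables vanish.
It follows that $\bar v_q\le\min\{2\varphi_b,\varphi_{b+1}\}$ at all times.
With $\Psi=\sum_q\beta_q(L_q/L)\bar v_q$, we obtain
\begin{equation}\label{eq:zb}
(1-\sigma)\varphi_b\le z_b=(1-\sigma)\varphi_b+\Psi\le\varphi_b .
\end{equation}

\emph{Step 1: the current value.}
If $j$ is not a branching block, then $H_k\ge a_j$ by \eqref{eq:zb}.
If $j=b$, then $H_k=a_b+Y_k-\sigma\varphi_b$.
By \eqref{eq:y} and \eqref{eq:par}, $Y_k-\sigma\varphi_b\ge-s/(8L)$.
Since $Y_k\ge\sigma/2$ and $\varphi_b\le\frac12+\frac{L-s}L$, we also have $Y_k-\sigma\varphi_b\ge-\sigma(L-s)/L$.
Now \eqref{eq:bump} gives $H_k\ge1/2$.

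Next let $k'$ lie in block $h$ of epoch $e'$, and let $b$ be the branching block of that epoch.
If $e'>e$, then every variable of $H_{k'}$ is reset and its value lies in $[0,1/8+\sigma]$.
If $e'<e$, none of them is reset.
So in Steps 2--4 a reset means that the variables of depth $e'+1$ are set to $1$.

\emph{Step 2: $h\notin\{b,b+1\}$.}
Without a reset the value lies in $[0,a_h]$, and \eqref{eq:a} applies.
A reset has an effect only if $h\ge b+2$.
It turns $z_h$ into $(1-\lambda_h)\varphi_h+\lambda_h$, and similarly for $z_{h-1}$, so the value stays nonnegative.
It turns $z_{h-2}$ into at most $(1-\lambda_{h-1})\varphi_{h-2}+\lambda_{h-1}$.
Hence the value is at most
\[
(1-\lambda_h)a_h+(\lambda_h-\lambda_{h-1})\big(1-\varphi_{h-1}+\tfrac18\varphi_{h-2}\big)+\tfrac18\lambda_{h-1}
\le(1-\lambda_h)a_h+\tfrac12\lambda_h,
\]
where we used $\lambda_{h-1}\ge2\lambda_h/3$.
This is at most $\max\{a_h,1/2\}\le H_k$.

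\emph{Step 3: $h=b+1$.}
After a reset the value is $(1-\lambda)\varphi_{b+1}-(1-\sigma)\varphi_b+\varphi_{b-1}/8\ge0$.
The reset changes the value by $\Psi-\lambda\varphi_{b+1}\le0$, so it remains to prove the upper bound without a reset.
For $j<b$ the value is at most $\sigma+1/8$.
For $j=b+1$ it is $H_k$, and for $j>b+1$ it is $a_{b+1}$.

For $j=b$, put $d=L-s$.
Then
\[
H_k-H_{k'}=(1-\sigma)(2\varphi_b-1)-\tfrac98\varphi_{b-1}-\sum_q\beta_q\Big(1-y_q-\frac{L_q}L\bar v_q\Big).
\]
We have $2\varphi_b-1\ge d/L$ and $\varphi_{b-1}\le d/(2L)$.
The last bracket is at most $d/L_q$.
This is clear if $d>L_q$.
If $d\le L_q$, it follows from $\bar v_q\ge L/(L+L_q)$ and $y_q=\bar v_q-d(d-1)/(2L_q^2)$.
By \eqref{eq:par}, $H_k-H_{k'}\ge(1-\sigma-\frac9{16}-\frac18)d/L>0$.

\emph{Step 4: $h=b$.}
The value is $a_b-\sigma\varphi_b+Y$, where $Y\in[0,\sigma]$ is the value of $Y_{k'}$ with or without a reset.
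It is clearly nonnegative for $j\ge b$.
For $j<b$, one of $1-\varphi_{b-1}$ and $\varphi_{b-2}$ is at least $1/8$, so $a_b\ge1/64>\sigma$ and the value is again nonnegative.
The value is at most $a_b\le1/2$ for $j<b$, and at most $\sigma$ for $j>b+1$.

Let $j=b$.
We must show that $Y\le Y_k$, which follows from \eqref{eq:y} if there is no reset.
Suppose there is a reset.
The intervals $[r_qL_q,(r_q+1)L_q)$, $q=0,\ldots,Q$, are consecutive.
If $k'-bL$ precedes all of them, the reset has no effect, and if it follows all of them, then $Y=0$.
Otherwise it lies in the interval of some chain $q$.
The chains below $q$ then contribute zero to $Y$, because both of their variables are reset.
Chain $q$ contributes at most $\beta_q$, and the chains above $q$ are unaffected.
By \eqref{eq:y}, the chains $0,\ldots,q$ contribute to $Y_k$ at least
\[
\beta_0+\tfrac12(\beta_1+\cdots+\beta_q)=\beta_q .
\]
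Thus $Y\le Y_k$.

Let $j=b+1$.
If $Y$ is unaffected by a reset, then $Y+\Psi\le\sum_q\beta_q(1+L_q/L)\bar v_q=2\sigma\varphi_b\le\sigma$.
Otherwise the description just given shows that $Y+\Psi\le\beta_Q+\lambda\le\sigma$.
In both cases Lemma \ref{lem:phi} shows that $H_k$ exceeds the value by
\[
\varphi_{b+1}-2(1-\sigma)\varphi_b-Y-\Psi\ge\tfrac12-(1-2\sigma)\varphi_b-\sigma\ge0 .
\]

\emph{Step 5: feasibility.}
Only the constraints $z_h\le2z_{h'}$ remain to be checked at $\reset_e\xi_k$.
Let $\Lambda_h$ be $0$ before epoch $e$, $\lambda_h$ during it and $1$ after it.
Then $\zeta_h=(1-\Lambda_h)\varphi_h+\Lambda_h$ is nondecreasing in $h$.
The value of $z_h$ is $\zeta_h$, except in a branching block, where it lies in $[(1-\sigma)\zeta_h,\zeta_{h+1}]$.
Hence $z_h\le\zeta_{h'}\le2z_{h'}$ for $h<h'$.
\end{proof}

We can now choose the oracle.

\begin{lemma}\label{lem:oracle}
There are functions $g_i(x)\in\partial f_i(x)$ such that, for every separated schedule, every $k<K\nu$ and every $i\in I_k$, the cut generated at $\bar x_k$ is $H_{k,i}^\pi$.
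\end{lemma}

\begin{proof}
Let $k$ lie in epoch $e$.
Since $w_{e,i}=1$ at $\bar x_k$, Lemma \ref{lem:values} shows that $H_{k,i}^\pi(\bar x_k)$ is at least $1/2+\eta$ and at least the value of every unmodified piece of $f_i$.

Consider a modified piece of $f_i$ from the opening block $h$ of an epoch $e'$.
If its path differs from $\pi$ within the first $e'$ entries, its value is at most $3/8+\eta$.
Otherwise $i\notin U_{e'-1}$, so $k$ does not lie in the last 31 blocks of epoch $e'-1$.
If $k$ precedes these blocks, the value is again at most $3/8+\eta$.
If $k$ lies in block $h$, the piece is $H_{k,i}^\pi$ itself.
If $k$ is later, then $z_{h-1}=0$ and Lemma \ref{lem:values} applies.
Thus $H_{k,i}^\pi$ is active in $f_i$ at $\bar x_k$.

It remains to see that this piece is determined by $i$ and $\bar x_k$.
The number of vanishing variables $w_{e,i}$ is $pk$, which determines $k$.
The set $U_e$ first matters at $k=bL+3$, when it equals $\{i:w_{e,i}=1\}$.
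At all later times, the unique vanishing copy of the variable $v_{0,3}$ of epoch $e$ identifies $(U_0,\ldots,U_e)$.
So the choices made for different schedules are consistent.
At all remaining pairs $(i,x)$ we choose any subgradient.
\end{proof}

\begin{lemma}\label{lem:step}
For every separated schedule and $\nu\le W\le\infty$, Algorithm \ref{algo} produces $x_k=\bar x_k$ for all $k<K\nu$.
\end{lemma}

\begin{proof}
We have $x_0=\bar x_0$.
Suppose that the claim holds up to $k=jL+s$ in block $j$, and that $k+1<K\nu$.
Call a component \emph{recent} if its latest evaluation lies in one of the blocks $j-22,\ldots,j$.
Let $pG$ be the sum of the latest cuts of the recent components.
These cuts are still stored, and all cuts are nonnegative on $X$.
Hence $\hat f_k/p\ge G$ on $X$.

Equality holds at $\bar x_{k+1}$.
Indeed, cuts from blocks before $j-2$ vanish there.
A component can have two cuts from the blocks $j-2,j-1,j$ only across the start of an epoch.
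The older one vanishes once the opening block is over.
Until then the newer one is at least as large, by Lemma \ref{lem:values}.

Let $\Delta(x)=\sum_a\mu_a(\bar x_k-\bar x_{k+1})_ax_a$.
We claim that $G-\Delta$ is nonnegative on $X$ and vanishes at $\bar x_{k+1}$.
This will finish the induction, because $\bar x_{k+1}\in X$ is the unconstrained minimizer of $\Delta(x)+\frac12\|x-\bar x_k\|^2$.

We drop the superscript $\pi$.
The terms of $G$ in the variables $w$ agree with those of $\Delta$ for $i\in I_k$.
The other terms in $w$ are nonnegative and vanish at $\bar x_{k+1}$.
A branching block among $j-22,\ldots,j-1$ lies in the current epoch, so all its cuts occur in $G$ and can be replaced by their average.
The rest of $G$ is therefore $\sum_h\gamma_h(k)z_h$.
The one exception is that, when $j$ is a branching block, the term $\gamma_jz_j$ is replaced by $(s+1)(1-\sigma)u_j+\sum_{k'=jL}^kY_{k'}$.
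We treat the terms in three groups.

\emph{The term $h=j$.}
It agrees with the corresponding part of $\Delta$, by \eqref{eq:profile}.

\emph{The terms $h=j-1$ and $h=j-2$.}
If $j$ is an opening block, each of these forms $z_h$ is a single variable of mass $L^2$.
By \eqref{eq:open}, its coefficient in $G-\Delta$ is nonnegative, and it is positive only if the variable vanishes at $\bar x_{k+1}$.
If $j\ge1$ is not an opening block, then $\gamma_{j-1}=L-s-1$, which agrees with $\Delta$ by \eqref{eq:profile}.
In this case $z_{j-2}$ vanishes at $\bar x_k$ and $\bar x_{k+1}$, and for $j\ge2$ its coefficient is nonnegative.
To see this, note that either $n_{j-2}=n_{j-1}=L$, or $j-1$ is an opening block and $\gamma_{j-2}\ge-\frac1{64}L+\frac{63}{256}L$.

\emph{The terms $h\le j-3$.}
These vanish at $\bar x_k$ and $\bar x_{k+1}$, and their variables do not occur in $\Delta$.
By \eqref{eq:count}, $\gamma_h\ge(\frac{63}{512}-\frac1{64})L\ge L/10$ for $\max\{0,j-22\}\le h\le j-3$.
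Among $h\ge0$, the only coefficient that can be negative is $\gamma_{j-23}\ge-L$.
If $j\ge23$, the constraints of $X$ give
\[
\sum_{h\le j-3}\gamma_hz_h\ge\frac L{10}\sum_{h=j-22}^{j-3}z_h-Lz_{j-23}\ge0 .
\]
This proves the claim.
\end{proof}

\subsection{Lower bounds}

Put $c=2^{-46}$.
Rescaling the instance gives our main result.

\begin{theorem}\label{thm:main}
Let $\nu=m/p\ge2^{25}$ be a power of two, and let $t,C>0$ and $K\in\mathbb{N}$.
There is a polyhedral instance satisfying Assumption \ref{ass} with $R=\nu tmC$ such that, for every $\nu\le W\le\infty$ and every separated schedule,
\[
f(x_k)-f^*\ge c\,\nu tm^2C^2\qquad\text{for all }0\le k<K\nu .
\]
In particular, this holds for every cyclic schedule, and it holds under reshuffling with probability at least $1-K2^{-m/2^{25}}$.
\end{theorem}

The initial distance does not explain this error, since $R^2/(tK\nu)=\nu tm^2C^2/K$.
Hence the second term in Proposition \ref{prop:perm} has the right order.

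\begin{proof}
By Lemmas \ref{lem:const}, \ref{lem:values} and \ref{lem:step}, the instance above has $f(x_k)-f^*\ge m/2-7m/16=m/16$ when the step size is $1/p$.
Put $\rho=tpCL/3$.
Replace $X$ by $\rho X$, $x_0$ by $\rho x_0$ and $f_i(x)$ by $\frac{\rho^2}{tp}f_i(x/\rho)$, and scale the oracle accordingly.
The new components are $C$-Lipschitz, and the iterates with step size $t$ are $\rho\bar x_k$.
The initial distance is at most $\rho L\le\nu tmC$, and the error is at least
\[
\frac{\rho^2m}{16tp}=\frac{\nu tm^2C^2}{144\cdot2^{38}}\ge c\,\nu tm^2C^2 .
\]
The last assertion follows from Lemma \ref{lem:sep}.
\end{proof}

No choice of constant step size avoids the loss.

\begin{corollary}\label{cor}
Let $\nu$ and $W$ be as in Theorem \ref{thm:main}, let $0<\varepsilon\le c/\nu$ and put $K=\lceil\varepsilon^{-2}\rceil$.
For all $C,R,t>0$ there is an instance satisfying Assumption \ref{ass} on which every separated schedule needs at least $c\nu/(8\varepsilon^2)$ iterations to produce an iterate with $f(x_k)-f^*\le\varepsilon mCR$.
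\end{corollary}

\begin{proof}
By scaling we may take $C=R=1$.
Put $\tau=\nu tm$.

If $\tau\le2\varepsilon/c$, take $X=[0,1]$, $f_i(x)=2\varepsilon x$ and $x_0=1$.
The iterate must reach $1/2$, and each step has length at most $2\varepsilon tm\le4\varepsilon^2/(c\nu)$.

If $2\varepsilon/c<\tau\le c/(2\varepsilon)$, apply Theorem \ref{thm:main} with Lipschitz constant $\min\{1,1/\tau\}$.
The initial distance is at most $1$.
For $K\nu$ iterations the error is at least $cm\min\{\tau,1/\tau\}\ge2\varepsilon m$.

If $\tau>c/(2\varepsilon)$, then $pt=\tau/\nu^2\ge\varepsilon/(2c)$.
The instance in Appendix \ref{app} has error $\frac5{12}m\min\{1,2pt/27\}>\varepsilon m$ for as many iterations as we wish.
\end{proof}

The corollary requires $\Omega(m/\varepsilon^2)$ component evaluations.
Proposition \ref{prop:perm} with $t=\varepsilon R/(8\nu mC)$ attains this order for every $p$, including the full-step method $p=m$.
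In the same range of $\varepsilon$, Proposition \ref{prop:iid} with $t=\varepsilon R/(5mC)$ reaches an expected error of $\varepsilon mCR$ within $\lceil5/\varepsilon^2\rceil$ iterations.
No schedule improves on this order of iterations.
Indeed, with identical components each iteration reveals a single subgradient of $f$, and the classical lower bound of order $mCR/\sqrt N$ applies; see \cite[Appendix A]{DT}.

\section{Conclusion}\label{sec:conclusion}

We have examined how far randomization can improve the constant-step guarantee of the incremental cutting-plane method.
When the epoch length $\nu$ is a large power of two, the dimension-free error term under both cyclic and reshuffled schedules is of order $\nu tm^2C^2$ for every memory size $W\ge2\nu$.
In this worst-case sense, the adjusted step size $\nu t$ used in the experiments of \cite{SGM} is the quantity that governs the error.
Independent sampling with all cuts kept removes the factor $\nu$ and, at high accuracy, attains the optimal order of iterations.
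It remains open whether reshuffling can lose the same factor in dimension polynomial in $m$ and $K$, and whether averaging the iterates can recover part of it.

\begin{thebibliography}{99}
\bibitem{AF} W. van Ackooij and A. Frangioni. Incremental bundle methods using upper models. \emph{SIAM J. Optim.} 28, 2018.
\bibitem{DCD} A. Defazio, T. Caetano and J. Domke. Finito: a faster, permutable incremental gradient method for big data problems. \emph{ICML}, 2014. arXiv:1407.2710.
\bibitem{DT} Y. Drori and M. Teboulle. An optimal variant of Kelley's cutting-plane method. \emph{Math. Program.} 160, 2016. arXiv:1409.2636.
\bibitem{ES} G. Emiel and C. Sagastiz\'abal. Incremental-like bundle methods with application to energy planning. \emph{Comput. Optim. Appl.} 46, 2010.
\bibitem{Kelley} J. E. Kelley. The cutting-plane method for solving convex programs. \emph{J. Soc. Indust. Appl. Math.} 8, 1960.
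\bibitem{KLMS} T. Koren, R. Livni, Y. Mansour and U. Sherman. Benign underfitting of stochastic gradient descent. \emph{NeurIPS}, 2022. arXiv:2202.13361.
\bibitem{LZ} Z. Liu and Z. Zhou. Improved last-iterate convergence of shuffling gradient methods for nonsmooth convex optimization. \emph{ICML}, 2025.
\bibitem{MJ} V. V. Mai and M. Johansson. Convergence of a stochastic gradient method with momentum for non-smooth non-convex optimization. \emph{ICML}, 2020.
\bibitem{NB} A. Nedi\'c and D. P. Bertsekas. Incremental subgradient methods for nondifferentiable optimization. \emph{SIAM J. Optim.} 12, 2001.
\bibitem{Schatzman} M. Schatzman. A class of nonlinear differential equations of second order in time. \emph{Nonlinear Anal.} 2, 1978.
\bibitem{SLB} M. Schmidt, N. Le Roux and F. Bach. Minimizing finite sums with the stochastic average gradient. \emph{Math. Program.} 162, 2017.
\bibitem{SSSS} S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Learnability, stability and uniform convergence. \emph{J. Mach. Learn. Res.} 11, 2010.
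\bibitem{SGM} N. Sugishita, A. Grothey and K. McKinnon. Incremental cutting-plane method and its application. arXiv:2110.12533, 2021.
\end{thebibliography}

\appendix

\section{Instance for very large step sizes}\label{app}

Let $\rho=\min\{1,2pt/27\}$ and $n\ge4$, and let $X=\{z\in\mathbb{R}^n:0\le z_1\le\cdots\le z_n\le\rho\}$.
With $z_j=0$ for $j\le0$, put $a_j(z)=z_j-z_{j-1}+z_{j-2}/8$, and let every component be
\[
f_i(z)=\tfrac23\max\big\{\tfrac38\rho,\ a_1(z),\ldots,a_n(z)\big\}.
\]
This function is $1$-Lipschitz.
It attains its minimum $\rho/4$ at $\rho(\frac14,\frac12,\frac34,1,\ldots,1)$, which is within distance $1$ of $x_0=(\rho,\ldots,\rho)$.

We claim that, for any permutation schedule and $W\ge2$, the first $k$ coordinates of $x_k$ are $0$ and the others are $\rho$.
At such a point, $a_{k+1}=\rho$ is the only active piece.
The stored cuts are nonnegative on $X$ and vanish at the claimed next point.
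Since $8a_{k+1}+a_k\ge z_{k+1}$ on $X$, we have
\[
\hat f_k(z)\ge\tfrac23p\max\{a_k(z),a_{k+1}(z)\}\ge\tfrac2{27}p\,z_{k+1}.
\]
Because $\rho\le2pt/27$, the claimed next point minimizes $\frac2{27}pz_{k+1}+\|z-x_k\|^2/(2t)$ over $z\ge0$.
It therefore solves the subproblem, which proves the claim by induction.
Hence $f(x_k)-f^*=5m\rho/12$ for all $k<n$.

\end{document}
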